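\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{A One-Step Regret Analysis for Location-Aware Mobile Edge Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge cache has to learn content popularity from the requests for the few files it stores. For a linear demand model with zero-mean noise, Yang \emph{et al.} proposed the ridge regression algorithm RPUC and stated a time-averaged regret of order $cN\sqrt{d(\ln T)\ln(\mu+T\eta^2/d)/T}$. We show that this statement is false in its full generality, even for demands in $[0,1]$. We prove two corrected versions from one elementary inequality, obtained by completing a square. For the case where the noise is small, the stated rate holds for RPUC as published, and a wider confidence radius covers any noise level at the cost of a factor $\sqrt d$. For arbitrary zero-mean noise, clipping the prediction and randomizing the perturbation restores the stated rate, with a constant that grows as the square root of the library-to-cache size ratio. The proofs are self-contained. The first needs no self-normalized tail bound, and the second needs no concentration inequality at all.
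\end{abstract}

\section{Introduction}
Storing popular contents near mobile users saves backhaul capacity and shortens delivery. Popularity differs between locations and changes over time, so each edge node (EN) has to learn it while serving requests. Yang \emph{et al.} \cite{yang} model the demand for a file as a noisy linear function of $d$ attributes. Their RPUC algorithm fits this function by ridge regression, adds a positive perturbation to each prediction, and caches the top $c$ of $F$ files at each of $N$ nodes. Their main theorem \cite[Theorem 1]{yang} asserts that under zero-mean noise the time-averaged regret $R(T)$ is $O(\Gamma(T))$, where
\begin{equation}\label{rate}
\Gamma(T)=cN\sqrt{\frac{d(\ln T)\ln(\mu+T\eta^2/d)}{T}},
\end{equation}
$\mu$ is the ridge parameter and $\eta$ bounds the attribute vectors.

The aim of this paper is a simpler proof of that theorem. This cannot be achieved at full strength, because \emph{the theorem is false as stated}. Its proof applies Azuma's inequality to a weighted sum of noise terms \cite[Appendix A]{yang}. That step treats the noise as having range one, which the model does not assume. It also treats the weights as fixed, whereas they depend on the noise through the caching decisions. Each of these gaps leads to a counterexample. We therefore give short proofs of two corrected statements. The contributions are as follows.
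\begin{itemize}
\item We derive the regret bound for RPUC from a one-step inequality for the estimation error (Theorem \ref{thm1}). If the noise is bounded by $\sigma\le1/\sqrt{2cd}$, this gives the rate (\ref{rate}) for the published algorithm. For larger noise, the radius has to be widened and the bound grows by a factor of order $\sigma\sqrt d$.
\item We recover the rate (\ref{rate}), up to a factor $\sqrt{F/c}$, for all zero-mean noise by changing the way files are scored (Theorem \ref{thm2}). This proof uses only the expectation of the same inequality.
\item We refute the original statement in two ways (Theorem \ref{thm3}). For $c=1$, the second example shows that the radius required in Theorem \ref{thm1} is necessary up to a factor of order $\sqrt{\ln T}$.
\end{itemize}

Section \ref{related} discusses earlier work and Section \ref{model} fixes the model. Sections \ref{ucb} and \ref{random} present the two algorithms and their guarantees. Section \ref{examples} contains the counterexamples, and Section \ref{conclusion} concludes. The proofs are in the appendices.

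\section{Related Work}\label{related}
RPUC is a linear upper confidence algorithm that selects $c$ arms per round. A radius of the size used in \cite{yang} is justified by Auer \cite{auer} and Chu \emph{et al.} \cite{chu} inside a layered algorithm that restores independence of the samples. For the plain algorithm, the standard analysis is that of Abbasi-Yadkori \emph{et al.} \cite{aps}. Qin \emph{et al.} \cite{qcz} extended it to several arms per round, with a correction in \cite{oetomo} and sharper bounds in \cite{takemura}. This analysis splits the error into bias and noise, and controls the noise by a self-normalized tail bound proved with a Gaussian mixture of supermartingales. Recent work still relies on that bound \cite{ohlee,benyahmed}.

The rate in Theorem \ref{thm1} is the one these methods give, but our proof needs no bias split, mixture, stopping time or matrix inversion formula. Its ingredients have precedents. Dani \emph{et al.} \cite{dhk} track the same error one step at a time, and then use Freedman's inequality within an induction. Related recursions are classical in online regression \cite{azoury}, and Chen \emph{et al.} \cite{cqrz} apply Hoeffding's lemma to a one-dimensional recursion. Our determinant estimate is the usual one \cite{aps,oetomo}.

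Theorem \ref{thm2} follows the principle of charging regret to squared prediction error, due to Abe and Long \cite{abelong} and Foster and Rakhlin \cite{squarecb}; see \cite{sen} for top-$c$ selection. The closest result is that of Qin and Zhang \cite{qinzhang}, who already obtain cumulative regret $\sqrt{cFdT}$, up to logarithms, for more general action sets. They use a log-barrier program, a sampler with prescribed marginals and a batch regression oracle. Here these are replaced by one sort and a threshold argument. Heavy-tailed perturbations are known from adversarial bandits \cite{alt,chenhonda}, and our comparison of selection probabilities is modeled on the analysis of Thompson sampling by Agrawal and Goyal \cite{ag}.

On the negative side, an undersized radius is known to cause large regret \cite{ams,benyahmed}, and our first example is an instance of this effect. The second adapts the idea of Hamidi and Bayati \cite{hamidi}, who stack small biased blocks to defeat linear Thompson sampling.

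\section{System Model and Problem Formulation}\label{model}
\subsection{Network and Demand Model}
There are $N$ ENs and a library $\mathcal F$ of $F$ files, and each EN stores $c<F$ of them. The ENs learn separately and their regrets add, so we describe one EN and omit its index.

In slot $t$, the EN sees an attribute vector $\bs x_{f,t}\in\mathbb R^d$ for every file. These vectors may depend on the past in any way. The EN fills its cache with a set $\mathcal F_t$ of $c$ files and observes, for $f\in\mathcal F_t$, the demand
\begin{equation}
y_{f,t}=m_{f,t}+w_{f,t},\qquad m_{f,t}=\bs x_{f,t}^\top\bs\theta^\ast.
\end{equation}
As in \cite{yang}, $\|\bs\theta^\ast\|\le\zeta$, $\|\bs x_{f,t}\|\le\eta$, and all demands lie in $[0,\gamma]$. Zero-mean noise means that $\E[w_{f,t}\mid\mathcal H_t]=0$, where $\mathcal H_t$ is the history up to and including the choice of $\mathcal F_t$. It follows that $m_{f,t}\in[0,\gamma]$.

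Let $\sigma\in(0,\gamma]$ be a bound on $|w_{f,t}|$; the value $\sigma=\gamma$ is always valid. In \cite{yang}, all files at an EN share one noise term per slot. Our two regret bounds allow any dependence between files, and our counterexamples use shared noise. We write $\|\bs x\|_{\bs V}^2=\bs x^\top\bs V\bs x$.

\subsection{Problem Formulation}
Let $\mathcal F_t^\ast$ consist of $c$ files with the largest $m_{f,t}$. The regret in slot $t$ is
\begin{equation}
r_t=\sum_{f\in\mathcal F_t^\ast}m_{f,t}-\sum_{f\in\mathcal F_t}m_{f,t}\in[0,c\gamma],
\end{equation}
and $R(T)$ is the sum over the ENs of $\frac1T\E\sum_{t\le T}r_t$. Shared noise cancels from differences of demands, so in that case $R(T)$ is exactly the regret of \cite{yang}.

Our explicit bounds hold for every $T\ge1$ and are expressed through
\begin{equation}
L_t=d\ln\Big(1+\frac{ct\eta^2}{\mu d}\Big).
\end{equation}
When comparing them with $\Gamma(T)$, we take $T\ge eF$ and $\mu+T\eta^2/d\ge\max(e,c/\mu)$. Then
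\begin{equation}\label{compare}
L_T\le2d\ln(\mu+T\eta^2/d),\qquad \ln(eFT)\le2\ln T,
\end{equation}
and the constants hidden by $O(\cdot)$ in Theorems \ref{thm1} and \ref{thm2} are absolute.

\section{Ridge Regression based Caching with Upper Confidence}\label{ucb}
\subsection{Location Feature Vector Estimation}
Both algorithms in this paper have the form of Algorithm \ref{alg}. They differ only in the score $\hat y_{f,t}$.

\begin{algorithm}[t]
\caption{Edge Caching by Perturbed Ridge Regression}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mu>0$ and a scoring rule, Eq. (\ref{score1}) or Eq. (\ref{score2}).
\STATE $\bs V_1\gets\mu\bs I_d$, $\bs h_1\gets\bs 0$
\FOR{$t=1,2,\dotsc$}
\STATE Set $\tilde{\bs\theta}_t\gets\bs V_t^{-1}\bs h_t$ and compute $\hat y_{f,t}$ for all $f\in\mathcal F$
\STATE Cache a set $\mathcal F_t$ of $c$ files with the highest scores and observe their demands
\STATE $\bs V_{t+1}\gets\bs V_t+\sum_{f\in\mathcal F_t}\bs x_{f,t}\bs x_{f,t}^\top$, \quad $\bs h_{t+1}\gets\bs h_t+\sum_{f\in\mathcal F_t}y_{f,t}\bs x_{f,t}$
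\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\bs\Delta_t=\tilde{\bs\theta}_t-\bs\theta^\ast$ and $Q_t=\|\bs\Delta_t\|_{\bs V_t}^2$. Let $\bs w_t,\bs e_t\in\mathbb R^c$ list the noise terms $w_{f,t}$ and the prediction errors $\bs x_{f,t}^\top\bs\Delta_t$ of the cached files. Define
\begin{equation}
u_t=\sum_{f\in\mathcal F_t}\|\bs x_{f,t}\|_{\bs V_t^{-1}}^2,\qquad v_t=\frac{u_t}{1+u_t},\qquad D_t=\frac{2\bs w_t^\top\bs e_t-\|\bs e_t\|^2}{1+u_t}.
\end{equation}
Note that $\bs e_t$ and $u_t$ are determined by $\mathcal H_t$. The following deterministic lemma contains everything we need about ridge regression.

\begin{Lemma}\label{lem}
For any caching decisions and every $t\ge0$,
\begin{equation}\label{key}
Q_{t+1}\le\mu\zeta^2+c\sigma^2L_t+\sum_{s\le t}D_s\qquad\text{and}\qquad\sum_{s\le t}v_s\le L_t.
\end{equation}
\end{Lemma}

The proof is in Appendix \ref{appA}. Each $D_s$ is a zero-mean term minus a squared error. Theorem \ref{thm1} uses the squared error to absorb the fluctuation of the zero-mean term. Theorem \ref{thm2} uses it to pay for the regret directly.

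\subsection{RPUC Caching Algorithm}
RPUC scores the files by
\begin{equation}\label{score1}
\hat y_{f,t}=\bs x_{f,t}^\top\tilde{\bs\theta}_t+p_{f,t},\qquad p_{f,t}=\alpha_t\|\bs x_{f,t}\|_{\bs V_t^{-1}},
\end{equation}
with deterministic, positive and nondecreasing radii $\alpha_t$. The published radius is the case $\kappa=1$ of
\begin{equation}\label{radius}
\alpha_t=\kappa\sqrt{\ln(t\sqrt F)}+\mu\zeta.
\end{equation}
We keep one matrix $\bs V_t$ per EN, as in the pseudocode of \cite{yang}. The text of \cite{yang} also indexes this matrix by file, a variant we return to in Section \ref{examples}.

\subsection{Regret Analysis}
\begin{Theorem}\label{thm1}
Suppose that the noise is zero-mean and that $\alpha_t^2\ge\mu\zeta^2+c\sigma^2(L_t+\ln t)$ for all $t$. Then RPUC satisfies
\begin{equation}\label{bound1}
R(T)\le N\big(2\alpha_T\sqrt c+c\gamma\big)\sqrt{\frac{L_T}{T}}+\frac{2cN\gamma}{\sqrt T}.
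\end{equation}
In particular, if $\mu\ge\max(1,\eta^2)$ and $\kappa\ge\sigma\sqrt{2cd}$, then the radius (\ref{radius}) gives
\[
R(T)=O\big((\kappa/\sqrt c+\mu\zeta+\gamma)\,\Gamma(T)\big),
\]
and $R(T)\to0$ as $T\to\infty$.
\end{Theorem}

The proof is in Appendix \ref{appB}. The condition on $\mu$ is also used in \cite[Lemma 2]{yang}. Thus the original theorem holds for the original algorithm whenever $2cd\sigma^2\le1$.

\section{Ridge Regression based Caching with Random Perturbation}\label{random}
For large noise, Theorem \ref{thm1} loses a factor $\sqrt d$, because the perturbation has to exceed the prediction error with high probability. This is more than is needed. It suffices to exceed an error of size $g$ with probability proportional to $1/g$.

\subsection{RPRP Caching Algorithm}
Let $\bar y_{f,t}$ be the point of $[0,\gamma]$ nearest to $\bs x_{f,t}^\top\tilde{\bs\theta}_t$. After seeing the attributes, draw fresh independent variables $U_{f,t}$, uniform on $(0,1)$. \emph{Ridge regression Prediction with Random Perturbation} (RPRP) is Algorithm \ref{alg} with
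\begin{equation}\label{score2}
\hat y_{f,t}=\bar y_{f,t}+p_{f,t},\qquad p_{f,t}=\frac{\epsilon_t}{U_{f,t}},
\end{equation}
where
\begin{equation}
\epsilon_t=\sqrt{\frac{B_t}{Ft\ln(eFt)}},\qquad B_t=\mu\zeta^2+2c\gamma^2L_t.
\end{equation}
Like RPUC, it needs neither a training phase nor knowledge of $T$.

\subsection{Regret Analysis}
\begin{Theorem}\label{thm2}
If the noise is zero-mean, then for every $\mu>0$ RPRP satisfies
\begin{equation}\label{bound2}
R(T)\le4N\sqrt{\frac{FB_T\ln(eFT)}{T}}+\frac{N\gamma\ln(eT)}{T}.
\end{equation}
Hence $R(T)=O\big((\gamma+\sqrt\mu\,\zeta)\sqrt{F/c}\;\Gamma(T)\big)$, and $R(T)\to0$ as $T\to\infty$.
\end{Theorem}

The proof is in Appendix \ref{appC}. If the cache holds a fixed fraction of the library, this is the rate (\ref{rate}), including its dependence on $d$ and both logarithms. When $F/c$ is much larger than $d$, Theorem \ref{thm1} gives the better order.

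\section{Counterexamples and Discussions}\label{examples}
\subsection{Failure of the Original Statement}
\begin{Theorem}\label{thm3}
There are instances with $N=c=1$, $F=2$, shared zero-mean noise independent across slots, and attributes fixed in advance, for which RPUC behaves as follows.
\begin{enumerate}
\item[(a)] On one instance with $d=2$, $\eta=1$, $\zeta=15$ and $\gamma=20$, the published radius with any fixed $\mu\ge1$ gives $R(T)\ge T^{-1/5}$ for all large $T$.
\item[(b)] Let $\sigma>0$ and $k\ge200^2$. On an instance with $d=2k+1$, $\mu=\eta^2=3$, $\zeta=\sigma$, $\gamma=2\sigma$ and noise bounded by $\sigma$, we have $R(T)\ge\sigma/4$ whenever $T\ge6k$ and $\alpha_T\le\sigma\sqrt k/100$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{appD}. Part (a) contradicts $R(T)=O(\Gamma(T))$ even if the constant may depend on the whole instance. In that example the scores are positive, and they are unchanged if each file keeps its own matrix. It therefore also covers the per-file variant, and the variant that may leave cache space empty.

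Part (b) shows that normalizing the demands does not help. Take $\sigma=1/2$, so that $\gamma=1$, and let $T=d^2$. The published radius is then $O(\sqrt{\ln d})$, so $R(T)\ge1/8$ for large $d$, while $\Gamma(T)=O(d^{-1/2}\ln d)$. More generally, to escape part (b), the factor $\kappa$ in Eq. (\ref{radius}) must be at least of order $\sigma\sqrt{d/\ln T}$.

Both examples concern the rate. They leave open whether the published algorithm has $R(T)\to0$ on every fixed instance with large noise.

\subsection{Dependence on the Library Size}
If the noise is shared and $c\ge2$, a different algorithm avoids the factor $\sqrt{F/c}$. Differences of demands within a slot are then noiseless. So $\bs x^\top\bs\theta^\ast$ is known exactly on the span $W$ of the attribute differences of files previously cached together. If all current differences lie in $W$, the EN can rank the files and cache an optimal set. Otherwise it includes in the cache a pair whose difference lies outside $W$, which can happen at most $d$ times. This gives $R(T)\le cN\gamma\min(1,d/T)\le\gamma\Gamma(T)$. Unlike Theorem \ref{thm2}, this argument fails under file-specific noise.

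For $c=1$, some polynomial dependence on $F$ is to be expected. In the standard linear contextual bandit model with adaptively chosen attributes, Jin \cite{jin} proves that the minimax cumulative regret is $\Omega(d^{3/4}\sqrt T)$ when $F=d$ and $T\ge d^2$. Our proofs do not use this result.

\section{Conclusion}\label{conclusion}
The regret bound stated for RPUC does not follow from zero-mean noise alone. It holds for the published algorithm when the noise is small. For any noise level, it holds up to a factor $\sqrt d$ with a wider radius, and up to a factor $\sqrt{F/c}$ with a clipped prediction and a random perturbation. These guarantees all come from the same one-step inequality for ridge regression.

\appendices
\section{Proof of Lemma \ref{lem}}\label{appA}
Let $\bs X$ be the $c\times d$ matrix with rows $\bs x_{f,t}^\top$, $f\in\mathcal F_t$, and let $\bs z=\bs\Delta_{t+1}$. The update rule reads $\bs V_{t+1}=\bs V_t+\bs X^\top\bs X$ and $\bs V_{t+1}\bs z=\bs V_t\bs\Delta_t+\bs X^\top\bs w_t$. Writing $Q_{t+1}=2Q_{t+1}-Q_{t+1}$ and completing squares gives
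\begin{align*}
Q_{t+1}&=2\bs z^\top(\bs V_t\bs\Delta_t+\bs X^\top\bs w_t)-\|\bs z\|_{\bs V_t}^2-\|\bs X\bs z\|^2\\
&=Q_t+\|\bs w_t\|^2-(a^2+b^2),
\end{align*}
where $a=\|\bs w_t-\bs X\bs z\|$ and $b=\|\bs z-\bs\Delta_t\|_{\bs V_t}$. The Cauchy--Schwarz inequality, applied to each row, gives $\|\bs X\bs z-\bs e_t\|\le\sqrt{u_t}\,b$. Hence $\|\bs w_t-\bs e_t\|^2\le(a+\sqrt{u_t}\,b)^2\le(1+u_t)(a^2+b^2)$, and
\begin{equation}\label{step}
Q_{t+1}-Q_t\le\|\bs w_t\|^2-\frac{\|\bs w_t-\bs e_t\|^2}{1+u_t}=v_t\|\bs w_t\|^2+D_t\le c\sigma^2v_t+D_t.
\end{equation}

The matrix $\bs A=\bs V_t^{-1/2}\bs X^\top\bs X\bs V_t^{-1/2}$ has nonnegative eigenvalues with sum $u_t$. Therefore
\[
\det\bs V_{t+1}/\det\bs V_t=\det(\bs I_d+\bs A)\ge1+u_t\ge e^{v_t}.
\]
The eigenvalues of $\bs V_{t+1}$ have mean at most $\mu+ct\eta^2/d$, so the AM--GM inequality gives $\sum_{s\le t}v_s\le\ln(\mu^{-d}\det\bs V_{t+1})\le L_t$. Summing Eq. (\ref{step}), starting from $Q_1=\mu\|\bs\theta^\ast\|^2\le\mu\zeta^2$, proves the other claim. \hfill$\square$

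\section{Proof of Theorem \ref{thm1}}\label{appB}
A zero-mean variable with $|Y|\le\rho$ satisfies $\E e^{Y}\le\cosh\rho\le e^{\rho^2/2}$, by convexity. Let $\lambda=1/(2c\sigma^2)$ and apply this, given $\mathcal H_t$, to $Y=2\lambda\bs w_t^\top\bs e_t/(1+u_t)$ with $\rho=2\lambda\sigma\sqrt c\,\|\bs e_t\|/(1+u_t)$. Since $\rho^2/2\le\lambda\|\bs e_t\|^2/(1+u_t)$, we obtain $\E[e^{\lambda D_t}\mid\mathcal H_t]\le1$. Hence $\E\exp(\lambda\sum_{s<t}D_s)\le1$. By Lemma \ref{lem} and Markov's inequality,
\begin{equation}\label{tail}
\Prob\{Q_t>\alpha_t^2\}\le\Prob\Big\{\sum_{s<t}D_s>c\sigma^2\ln t\Big\}\le t^{-1/2}.
\end{equation}

Suppose that $Q_t\le\alpha_t^2$. Then $|\bs x_{f,t}^\top\bs\Delta_t|\le p_{f,t}$, so $m_{f,t}\le\hat y_{f,t}\le m_{f,t}+2p_{f,t}$ for every file. Since $\mathcal F_t$ maximizes the total score, $r_t\le2\sum_{f\in\mathcal F_t}p_{f,t}\le2\alpha_t\sqrt{cu_t}$. Averaging this bound and $r_t\le c\gamma$ with weights $1$ and $u_t$ gives
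\[
r_t\le\frac{2\alpha_t\sqrt{cu_t}+c\gamma u_t}{1+u_t}\le(2\alpha_T\sqrt c+c\gamma)\sqrt{v_t}\qquad(t\le T).
\]
Lemma \ref{lem} gives $\sum_{t\le T}\sqrt{v_t}\le\sqrt{TL_T}$. By Eq. (\ref{tail}), the slots with $Q_t>\alpha_t^2$ cost at most $2c\gamma\sqrt T$ in expectation. This proves Eq. (\ref{bound1}).

If $\mu\ge\max(1,\eta^2)$, then $\mu\zeta^2\le(\mu\zeta)^2$ and $L_t+\ln t\le d\ln(Ft)+\ln t\le2d\ln(t\sqrt F)$. So the radius (\ref{radius}) is admissible when $\kappa^2\ge2cd\sigma^2$, and Eq. (\ref{compare}) gives the stated order. \hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{appC}
\emph{Total squared error.} Let $g_{f,t}=|\bar y_{f,t}-m_{f,t}|$ and $G_t=\sum_{f\in\mathcal F_t}g_{f,t}^2$. Clipping ensures that $G_t\le\|\bs e_t\|^2$ and $G_t\le c\gamma^2$. Averaging with weights $1$ and $u_t$, and using that the noise is zero-mean, gives $\E G_t\le-\E D_t+c\gamma^2\E v_t$. Since $Q_{T+1}\ge0$ and $\sigma\le\gamma$, Lemma \ref{lem} yields
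\begin{equation}\label{squared}
\sum_{t\le T}\E G_t\le B_T.
\end{equation}

\emph{Regret in one slot.} Condition on everything that precedes the draw of the $U_{f,t}$, and drop the index $t$ from scalars. The scores are almost surely distinct. Let $\tau$ be the $c$-th highest score and $\tau'=\min(\tau,\gamma)$. As $|\mathcal F_t|=|\mathcal F_t^\ast|$,
\begin{equation}\label{split}
r=\sum_{f\in\mathcal F_t\setminus\mathcal F_t^\ast}(\tau'-m_f)+\sum_{f\in\mathcal F_t^\ast\setminus\mathcal F_t}(m_f-\tau').
\end{equation}

A cached file has $\tau\le\bar y_f+p_f$ and $\bar y_f\ge0$, so $\tau'-m_f\le g_f+\min(p_f,\gamma)$. We have $g_f\le\epsilon+g_f^2/\epsilon$, and splitting the integral at $U_f=1/(Ft)$ gives $\E\min(p_f,\gamma)\le\gamma/(Ft)+\epsilon\ln(Ft)$. The first sum in Eq. (\ref{split}) therefore has expectation at most $\E G/\epsilon+F\epsilon\ln(eFt)+\gamma/t$.

For the second sum, let $\tau_f$ be the $c$-th highest score among the files other than $f$. It is independent of $p_f$, and it equals $\tau$ when $f$ is not cached. Since $m_f\le\gamma$, an uncached file contributes a positive term only if $\bar y_f+\epsilon<\tau_f<m_f$. In that case $g_f>\epsilon$, and the term is at most $g_f$. On the other hand, $f$ is cached whenever $\tau_f<m_f$ and $p_f\ge g_f$. For $g_f>\epsilon$ the latter event has probability $\epsilon/g_f$, so independence gives
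\[
g_f\,\Prob\{\tau_f<m_f\}\le\frac{g_f^2}{\epsilon}\,\Prob\{f\in\mathcal F_t\}.
\]
The second sum thus has expectation at most $\E G/\epsilon$. Removing the conditioning,
\begin{equation}\label{slot}
\E r_t\le\frac{2\,\E G_t}{\epsilon_t}+F\epsilon_t\ln(eFt)+\frac\gamma t.
\end{equation}

\emph{Summation.} By concavity, $L_t/t$ is nonincreasing, and hence so is $\epsilon_t$. By Eq. (\ref{squared}), the first terms in Eq. (\ref{slot}) sum to at most $2B_T/\epsilon_T=2\sqrt{FTB_T\ln(eFT)}$. The second terms equal $\sqrt{FB_t\ln(eFt)/t}$, and their sum obeys the same bound. The third terms sum to at most $\gamma\ln(eT)$. This proves Eq. (\ref{bound2}), and Eq. (\ref{compare}) gives the stated order. \hfill$\square$

\section{Proof of Theorem \ref{thm3}}\label{appD}
\emph{Part (a).} Give the two files the standard basis vectors as attributes, let $\bs\theta^\ast=(12,8)^\top$, and let the noise be $\pm8$ with equal probability. One noise value is observed per slot. We may therefore give each file its own independent noise sequence, read one term at a time when that file is cached. Let $S_{f,j}$ be the sum of the first $j$ terms. After being cached $j$ times, file $f$ has score
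\[
\frac{j\theta_f^\ast+S_{f,j}}{j+\mu}+\frac{\alpha_t}{\sqrt{j+\mu}}.
\]

The walk $S_{2,j}+2j$ tends to infinity almost surely. So for some integer $K$ it stays above $-K$ with positive probability. Prefixing $K$ upward steps shows that the event $\{S_{2,j}\ge-2j\text{ for all }j\}$ has probability $q>0$. Since $\alpha_t\ge8\mu$ and $j+\mu\ge1$, on this event the score of file 2 is always at least $8+S_{2,j}/(j+\mu)\ge6$.

Let $M=\lceil\alpha_T^2/4\rceil=(1/4+o(1))\ln T$. Independently, with probability $2^{-M}$, the first $M$ noise terms of file 1 all equal $-8$. Once file 1 has been cached $M$ times, its score then stays below $4+\alpha_T/\sqrt M\le6$ through slot $T$. On both events together, at least $T-M$ slots have regret $4$. Hence
\[
R(T)\ge4q\,2^{-M}(1-M/T)=T^{-(\ln2)/4+o(1)},
\]
and $(\ln2)/4<1/5$.

\emph{Part (b).} Take an orthonormal basis $\bs b,\bs\phi_1,\bs\psi_1,\dots,\bs\phi_k,\bs\psi_k$, let $\bs\theta^\ast=\sigma\bs b$, and let $\xi_1,\dots,\xi_k$ be independent uniform signs. The first $3k$ slots form blocks $i=1,\dots,k$, as follows.
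\begin{center}
\begin{tabular}{l|c|c|c}
Slot & File 1 & File 2 & Noise\\ \hline
$3i-2$ & $\bs b+\bs\phi_i$ & $\bs b+\bs\phi_i$ & $\sigma\xi_i$\\
$3i-1$ & $\bs b-\bs\phi_i$ & $\bs b-\bs\phi_i$ & $0$\\
$3i$ & $\bs b+\bs\psi_i+\bs\phi_i$ & $\bs b+\bs\psi_i-\bs\phi_i$ & $0$\\
$t>3k$ & $\bs b+k^{-1/2}\sum_j\bs\psi_j$ & $\bs 0$ & $0$
\end{tabular}
\end{center}
All demands lie in $[0,2\sigma]$, and all attributes have norm at most $\sqrt3$.

In slot $t=3i$ we have $\bs V_t\bs\phi_i=5\bs\phi_i$ and $\bs\phi_i^\top\bs h_t=\sigma\xi_i$. The two files thus have equal perturbations, and $\bs\phi_i^\top\tilde{\bs\theta}_t=\sigma\xi_i/5$. So RPUC caches the file with attributes $\bs b+\bs\psi_i+\xi_i\bs\phi_i$.

In slot $t=3k+1$, the error is the unique solution of $\bs V_t\bs\Delta_t=-3\sigma\bs b+\sigma\sum_i\xi_i(\bs b+\bs\phi_i)$. Let $\Xi=\sum_i\xi_i$ and substitute $\bs\Delta_t=\sigma(a_0\bs b+a_1\sum_i\xi_i\bs\phi_i+a_2\sum_i\bs\psi_i)$. The equation becomes
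\[
3a_0+k(3a_0+a_1+a_2)=\Xi-3,\qquad a_0+6a_1+a_2=1,\qquad a_0+a_1+4a_2=0,
\]
with solution
\[
a_0=\frac{23\,\Xi-69-3k}{69+61k},\qquad a_1=\frac{4-3a_0}{23},\qquad a_2=-\frac{1+5a_0}{23}.
\]
With probability at least $1/2$ we have $\Xi\ge0$. Then $-1/10\le a_0\le1$, because $k\ge21$, and so $a_2\le-1/46$. Since $\bs V_t\succeq3\bs I_d$, the score of file 1 is at most
\[
\sigma(1+a_0+\sqrt k\,a_2)+\alpha_T\le\sigma\Big(2-\frac{\sqrt k}{46}+\frac{\sqrt k}{100}\Big)<0.
\]
File 2 has score zero and is cached, which leaves $\bs V_t$ and $\bs h_t$ unchanged. The same happens in every slot through $T$, each time with regret $\sigma$. Therefore $R(T)\ge\frac\sigma2(1-3k/T)\ge\sigma/4$. \hfill$\square$

\end{document}
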